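# Semidefinite formulations of 0-1 problems without auxiliary variables

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

The traveling salesman problem (TSP) asks for a cheapest tour through $n$ cities. Its natural model has one binary variable for each edge, and the modeler must supply constraints whose 0-1 solutions are exactly the tours. The same task arises in vehicle routing, network design and most other combinatorial problems. We call such a system of constraints a *formulation*. Our formulations use no auxiliary variables.

Linear formulations are often huge. Jeroslow [17] showed that the vectors of even weight in $\{0,1\}^d$ need $2^{d-1}$ inequalities. Kaibel and Weltge [18] proved exponential lower bounds for tours, spanning trees, arborescences and several other structures.

Semidefinite constraints behave differently. Building on Cvetković et al. [7], Çezik and Iyengar [6] observed that the degree equations and one $n\times n$ semidefinite constraint formulate the TSP. They anticipated similar constraints for vehicle routing and network design. The continuous relaxation of their formulation is weak [11, 14], but integer semidefinite programming has since become a subject of its own [8, 9]. Its formulations have been found one problem at a time. This paper determines which problems have small ones.

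In Section 2, we show that every function on $\{0,1\}^d$ given by a short product of matrices, in particular every determinant with affine entries, equals a Schur complement of a small affine matrix. This leads to our main result.

> A family of 0-1 sets has semidefinite formulations of polynomial encoding length if and only if it belongs to PL/poly, that is, to unbounded-error probabilistic logarithmic space with polynomial advice.

For arbitrary real coefficients we give a corresponding characterization by signs of determinants. It follows that every feasibility condition that can be checked in logarithmic space has a semidefinite formulation of polynomial size in its natural variables. This covers all the binary examples of [18], as well as routing with capacities and time windows. The restriction to binary variables matters: an easily recognized set with four values per variable needs order $2^{\Omega(\sqrt d)}$.

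In Section 3, we show that the TSP formulation in [6] is optimal up to a constant factor. Constraints of order below roughly $n/20$ suffice only if there are exponentially many of them. The same holds for polynomial inequalities of any fixed degree, and hence for second-order cone constraints of any dimension.

In Section 4, we take up a question of [6] about rank 1 Chvátal-Gomory cuts. We give a general sufficient condition for one semidefinite constraint to generate a family of inequalities in a single round. It covers a family whose separation problem is NP-hard.

Several ideas are borrowed. Convexifying a quadratic function by means of $x_i^2=x_i$ is due to Hammer and Rubin [15], and Theorem 1 extends their conclusion to any degree. Penalizing the steps of a computation by squares is the idea behind Kitaev's circuit Hamiltonian [20] and is closely related to span programs [19]. Hoang and Thierauf [16] showed that computing the inertia of an integer matrix is complete for PL. Such a reduction may compute each entry from the whole input, whereas a formulation must be affine in $x$. Symmetric determinantal representations [13] are affine, but do not control definiteness. Finally, the lower bounds of Lee, Raghavendra and Steurer [21] concern descriptions of the convex hull, a different requirement from ours.

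## 2 Semidefinite formulations for 0-1 problems

Transposition is denoted by a prime. An *affine matrix* is a matrix $M(x)=M_0+\sum_{j=1}^d x_jM_j$. A symmetric affine matrix is a *pencil*. A pencil $F$ is a *formulation* of $X\subseteq\{0,1\}^d$ if
$$X=\{x\in\{0,1\}^d : F(x)\succeq 0\}.$$
Several constraints can be combined into one block diagonal pencil, and linear inequalities are blocks of order 1. In particular, the bounds $0\le x\le \mathbf 1$ cost $2d$ extra rows, after which $\{0,1\}^d$ may be replaced by $\mathbf Z^d$.

### 2.1 Semidefinite constraints from matrix products

A *matrix product* is a function
$$p(x)=M_L(x)\,M_{L-1}(x)\cdots M_1(x),\qquad x\in\{0,1\}^d, \tag{1}$$
where $M_i$ is a real $w_i\times w_{i-1}$ matrix, $w_0=w_L=1$, and each $M_i$ depends on at most one of the variables. A variable may occur in many factors. The *size* of the product is $s=w_0+\dots+w_L$.

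One can try to enforce the recursion $y_i=M_iy_{i-1}$ by a quadratic penalty. A finite penalty leaves an error that depends on $x$. We choose the weights so that this error telescopes to a constant.

**Theorem 1** *For every matrix product $p$ of size $s$ there is a pencil of order $s$,*
$$G(x)=\begin{bmatrix} g(x)& h(x)'\\ h(x)&H(x)\end{bmatrix},$$
*with $g$ scalar, such that $H(x)\succ0$ on $[0,1]^d$ and*
$$g(x)-h(x)'H(x)^{-1}h(x)=p(x)\qquad\text{for all }x\in\{0,1\}^d .$$
*For rational data, $G$ can be computed in polynomial time.*

*Proof.* Put $c_0=0$ and $c_i=1+c_{i-1}\max_x\|M_i(x)\|_F^2$, where the maximum is over binary $x$. Then
$$R_i=c_iI-c_{i-1}M_iM_i'\succeq I,$$
and $R_i$ depends on the same variable as $M_i$. For $y=(y_0,\dots,y_L)$ with $y_i\in\mathbf R^{w_i}$, let $r_i=y_i-M_iy_{i-1}$ and
$$q_x(y)=\sum_{i=1}^L r_i'R_i^{-1}r_i+y_0y_L+\frac{c_L}{4}\,y_0^2 . \tag{2}$$
Each summand is a quadratic form in $y$ whose coefficients depend on at most one binary variable $x_j$. Any function $f$ of a binary variable equals $(1-x_j)f(0)+x_jf(1)$. Hence there is a pencil $G$ with $y'G(x)y=q_x(y)$ for all binary $x$. For rational data all these quantities have polynomial encoding length and can be computed in polynomial time.

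Fix a binary $x$. Define $u_L=1$ and $u_{i-1}=M_i'u_i$, so that $u_0=p(x)$. Summing the identities $u_i'y_i=u_i'r_i+u_{i-1}'y_{i-1}$ gives
$$y_L=p(x)\,y_0+\sum_{i=1}^L u_i'r_i .$$
The choice of $R_i$ gives
$$\sum_{i=1}^L u_i'R_iu_i=\sum_{i=1}^L\big(c_i\|u_i\|^2-c_{i-1}\|u_{i-1}\|^2\big)=c_L .$$
Substituting in (2) and completing squares, we obtain
$$q_x(y)=p(x)\,y_0^2+\sum_{i=1}^L\Big(r_i+\frac{y_0}{2}R_iu_i\Big)'R_i^{-1}\Big(r_i+\frac{y_0}{2}R_iu_i\Big). \tag{3}$$
For fixed $y_0$, the map $(y_1,\dots,y_L)\mapsto(r_1,\dots,r_L)$ is a bijection. Taking $y_0=0$ in (3) shows that $H(x)\succ0$. Taking $y_0=1$ and minimizing over the other coordinates shows that the Schur complement equals $p(x)$. Since $H$ is affine and positive definite at the vertices of the cube, it is positive definite on the whole cube. ∎

The Schur complement is a concave function on $[0,1]^d$ that agrees with $p$ at every vertex. If $e_0$ is the first unit vector, then for binary $x$ and real $t$,
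$$G(x)-t\,e_0e_0'\succeq0\iff p(x)\ge t. \tag{4}$$
So a 0-1 program whose objective and constraints are matrix products is a 0-1 semidefinite program in the same variables, with one scalar added for the objective.

### 2.2 Semidefinite constraints from determinants

Matrix products and determinants have the same power up to polynomial factors. We record the standard facts in the form needed here. For a matrix $M$ of order $m$, let $\sigma_k(M)$ be the sum of its principal minors of order $k$. Thus $\sigma_m(M)=\det M$.

**Lemma 1** *The following hold on $\{0,1\}^d$. In each construction, integer data give integer data of polynomially related encoding length.*

*(a) A scalar product of $L$ affine matrices, each with at most $w$ rows and columns, is a matrix product of size $O(Ldw)$.*

*(b) If $M$ is an affine matrix of order $m$, then each $\sigma_k(M(x))$ is a matrix product of size polynomial in $m$ and $d$.*

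*(c) Given matrix products of total size $S$, their product and their sum are matrix products of size at most $3S+2$.*

*(d) A matrix product of size $s$ is the determinant of an affine matrix of order $s$.*

*Proof.* (a) To multiply $z$ by $N_0+\sum_j x_jN_j$, first map $z$ to $(z,N_0z)$. Then apply $(z,a)\mapsto(z,a+x_jN_jz)$ for $j=1,\dots,d$, and finally discard $z$.

(b) Each $\sigma_k(M)$ is a scalar product of polynomially many matrices of polynomial dimensions, whose entries are affine in the entries of $M$ with small integer coefficients [5, 22]. Apply (a).

(c) For the product, concatenate the factors. For the sum, evaluate the terms in turn and carry two extra coordinates, which hold the constant 1 and the running total.

(d) This is Valiant's construction [25]. Take the coefficient matrix of the linear forms $y_L,r_1,\dots,r_L$ in the variables $y_0,\dots,y_L$. Its entries agree with affine functions on $\{0,1\}^d$. Deleting the first row and column leaves a unit lower triangular matrix, and the Schur complement of that block is $p(x)$. ∎

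The class PL consists of the languages for which some probabilistic machine, running in logarithmic space and polynomial time, accepts exactly the members with probability greater than $1/2$. The class PL/poly also allows an advice string of polynomial length that depends only on the input length. It is known that PL contains nondeterministic logarithmic space, is contained in $\mathrm{NC}^2$, and contains the problem of deciding whether an integer determinant is positive (see [1]).

**Theorem 2** *Let $X_d\subseteq\{0,1\}^d$ for $d=1,2,\dots$. The following are equivalent.*

*(i) The sets $X_d$ have rational formulations of polynomial encoding length.*

*(ii) There are integer affine matrices $M^{(d)}$ of polynomial encoding length with $X_d=\{x\in\{0,1\}^d:\det M^{(d)}(x)>0\}$.*

*(iii) The language $\bigcup_d X_d$ is in PL/poly.*

*Moreover, the sets $X_d$ have real formulations of polynomial order if and only if each $X_d$ is the set of 0-1 solutions of polynomially many inequalities $\det M_k(x)\ge0$, where the $M_k$ are real affine matrices of polynomial order.*

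*Proof.* A symmetric matrix $F$ of order $m$ is positive semidefinite if and only if $\sigma_k(F)\ge0$ for $k=1,\dots,m$. With Lemma 1(b) and (d), this proves the "only if" part of the last statement. For the "if" part, apply Lemma 1(b) and (4) to each determinant, with $t=0$, and combine the blocks.

(ii) ⇒ (i). The determinant is an integer on $\{0,1\}^d$. Apply Lemma 1(b) and (4) with $t=1$.

(i) ⇒ (ii). We merge the $m$ sign conditions into one by the rational approximation method of Beigel, Reingold and Spielman [4]. Clear denominators in the formulation $F$ and put
$$t_k(x)=2\sigma_k(F(x))+1 .$$
These are odd integers, and $x\in X_d$ exactly when all of them are positive. Choose a polynomially bounded $B$ with $|t_k|\le2^B$ on $\{0,1\}^d$, and let $c$ be the least integer with $9^c>m$. Define
$$N_k=\prod_{i=0}^B(t_k-2^i)^{2c},\qquad D_k=\prod_{i=0}^B(t_k+2^i)^{2c},\qquad P=\prod_{k}D_k-\sum_kN_k\prod_{l\ne k}D_l .$$

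Suppose that all $t_k$ are positive. Every ratio $|t_k-2^i|/(t_k+2^i)$ is at most 1, and the one with $2^i\le t_k<2^{i+1}$ is at most $1/3$. Hence $N_k/D_k\le9^{-c}<1/m$ for all $k$, and $P>0$.

Suppose instead that some $t_k$ is negative. Then $N_k\ge D_k$. All the $N_l$ and $D_l$ are nonnegative, so $P\le0$.

The function $P$ is a sum of $m+1$ products, each with polynomially many factors $t_k\pm2^i$. By Lemma 1(b), (c) and (d), it is the determinant of an integer affine matrix of polynomial encoding length.

(ii) ⇒ (iii). Use $M^{(d)}$ as advice. The entries of $M^{(d)}(x)$ can be computed in logarithmic space, and the sign of the determinant can be tested in PL.

(iii) ⇒ (ii). Fix $d$ and the advice. We may assume that the machine tosses one coin in each step and runs for exactly $T$ steps, with $T$ polynomial in $d$. It has polynomially many configurations. Let $N(x)_{vu}$ be the number of coin values that lead from configuration $u$ to configuration $v$. This entry depends only on the input bit scanned in $u$, so $N$ is an integer affine matrix.

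Let $b$ be the unit vector of the initial configuration. Let $a$ have entry $1$ at accepting configurations and $-1$ elsewhere. Then $x\in X_d$ if and only if $a'N(x)^Tb>0$, where $N(x)^T$ is the $T$-th power. Apply Lemma 1(a) and (d). ∎

### 2.3 Semidefinite constraints for routing and network design

Theorem 2 replaces the search for a suitable eigenvalue by the design of a feasibility test.

**Corollary 1** *Suppose that, given a problem instance and a 0-1 vector, feasibility can be decided in nondeterministic logarithmic space. Then every instance has a semidefinite formulation in the same variables whose encoding length is polynomial in the number of variables and the length of the instance.*

*Proof.* Treat the instance as advice. The construction in the proof of (iii) ⇒ (ii) ⇒ (i) has polynomial size in the two parameters. ∎

The corollary applies to the binary sets shown in [18] to need exponentially many linear inequalities: tours, connected subgraphs, trees, forests, arborescences, branchings, parity constraints, $T$-joins and matrices with distinct rows. It applies to Steiner trees, to subgraphs of bounded diameter, and to $k$-edge-connected subgraphs for fixed $k$. It also applies to directed routing with capacities, time windows and precedence constraints. Indeed, one can follow a route and add binary numbers in logarithmic space.

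In particular cases the penalty idea gives much smaller constraints than the general construction. Consider a depot $0$, customers $1,\dots,n$ with positive integer demands $q_v$, and a positive integer capacity $Q$. Let $x$ be a binary arc vector in which every customer has one entering and one leaving arc. Then $x$ consists of routes through the depot, each of load at most $Q$, if and only if the form
$$nQ(2Q+1)\sum_{u,v\ge1}x_{uv}(y_u-y_v)^2+\Big(Q+\frac12\Big)\sum_{v\ge1}x_{0v}y_v^2-\sum_{v\ge1}q_vy_v^2$$
is positive semidefinite. This is a single constraint of order $n$.

To see this, note that the indicator vector of a subtour or of an overloaded route makes the form negative. Conversely, consider a route with first customer $a$, and let $E$ be the sum of $(y_u-y_v)^2$ over its arcs between customers. Every customer $v$ on the route satisfies
$$y_v^2\le\Big(1+\frac1{2Q}\Big)y_a^2+(2Q+1)\,nE .$$
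Multiplying by $q_v$ and summing shows that a route of load at most $Q$ contributes a nonnegative amount.

Theorem 2 also marks the limits of the method. Every family in P has a polynomial linear formulation with continuous auxiliary variables [18]. Semidefinite constraints cannot always replace these variables, unless $\mathrm P\subseteq\mathrm{NC}^2/\mathrm{poly}$ or the encoding length is superpolynomial. On the other hand, a superpolynomial lower bound on the order for a family in NP would prove $\mathrm{NP}\not\subseteq\mathrm{PL/poly}$. The exponential bounds of [18] therefore cannot be extended to semidefinite constraints, for any such family of binary sets, without a major advance in complexity theory.

For arbitrary sets we can locate the worst case. We use Warren's theorem [26]: if $N\ge k$, then $N$ real polynomials of degree at most $D$ in $k$ variables take at most $(4eDN/k)^k$ sign patterns in $\{-,+\}^N$.

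**Corollary 2** *Every subset of $\{0,1\}^d$ has a formulation of order at most $5\cdot2^{d/2}$. Some subsets need order $\Omega(2^{d/2}/d)$, even with real coefficients.*

*Proof.* Let $a=\lfloor d/2\rfloor$ and $b=\lceil d/2\rceil$. Using widths $1,2,\dots,2^a$, build the unit vector indexed by the first $a$ variables. Multiply it by the $2^b\times2^a$ table with entry $1$ for members of $X$ and $-1$ for nonmembers. Then select the entry indexed by the remaining variables, halving the width at each step. The size is less than $2(2^a+2^b)\le5\cdot2^{d/2}$, and (4) applies.

A pencil of order $m$ has $k=(d+1)m(m+1)/2$ coefficients. The set it formulates is determined by the signs of the $m2^d$ polynomials $\sigma_i(F(x))$ in these coefficients, each of degree at most $m$. To account for zero signs, replace each polynomial $f$ by $f\pm\epsilon$ for small $\epsilon>0$. For $m\le2^{d/2}$ and large $d$, Warren's theorem bounds the number of sets by $(16e2^d)^k=2^{O(d^2m^2)}$. There are $2^{2^d}$ sets in all. ∎

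### 2.4 Semidefinite constraints for general integer variables

The proof of Theorem 1 uses the fact that every function of a binary variable is affine. This is more than a convenience. For even $B\ge4$, let $d=B^2$ and
$$Y_B=\Big\{y\in\{0,1,2,3\}^{B\times B}:\ \sum_{j=1}^B\Big|\sum_{i=1}^By_{ji}-\frac{3B}2\Big|\le B-1\Big\}.$$
This is the set of integer points of a polytope, and membership can be tested in logarithmic space.

**Theorem 3** *If a real pencil $F$ of order $m$ satisfies $Y_B=\{y\in\mathbf Z^{B\times B}:F(y)\succeq0\}$, then $m\ge e^{(B-2)/8}$.*

*Proof.* Call a matrix *good* if its entries lie in $[0,3]$ and its row sums are integers that satisfy the inequality defining $Y_B$. A good matrix is a convex combination of integer matrices with entries in $[0,3]$ and the same row sums. Hence $F\succeq0$ at every good matrix.

Let $c$ be the matrix with all entries $3/2$. Let $E_j$ have entries $1/B$ in row $j$ and zeros elsewhere. Put $A_j=F(c+E_j)-F(c)$. Both matrices $c\pm(B-1)E_j$ are good, so $\pm(B-1)A_j\preceq F(c)$. We can therefore write
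$$A_j=F(c)^{1/2}\hat A_jF(c)^{1/2},\qquad\|\hat A_j\|\le\frac1{B-1},$$
with $\hat A_j$ symmetric.

For $\epsilon\in\{\pm1\}^B$, choose $y^\epsilon\in\{1,2\}^{B\times B}$ whose $j$-th row sum is $3B/2+\epsilon_j$. Then $y^\epsilon\notin Y_B$. Put $z^\epsilon=y^\epsilon-\sum_j\epsilon_jE_j$. The matrix $2z^\epsilon-c$ has all row sums equal to $3B/2$, and its entries are within $2/B$ of $1/2$ or $5/2$. It is thus good, which gives $F(z^\epsilon)\succeq\frac12F(c)$. Hence
$$F(y^\epsilon)\succeq F(c)^{1/2}\Big(\frac12I+\sum_j\epsilon_j\hat A_j\Big)F(c)^{1/2}.$$
The left side is not positive semidefinite, so $\lambda_{\max}(-\sum_j\epsilon_j\hat A_j)>1/2$ for every $\epsilon$.

For uniformly random signs, the matrix Hoeffding inequality [24, Theorem 4.1] bounds the probability that this eigenvalue is at least $t$ by $m\exp(-t^2/2v)$. Here $v=\|\sum_j\hat A_j^2\|\le B/(B-1)^2$. With $t=1/2$ we get $m\ge\exp((B-1)^2/8B)\ge e^{(B-2)/8}$. ∎

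## 3 Lower bounds for the TSP

A *2-factor* is a binary edge vector of the complete graph that satisfies the degree equations. Let $A$ be its adjacency matrix and let $h_n=2-2\cos(2\pi/n)$. By [6, 7], the 2-factor is a tour if and only if
$$(2-h_n)I+\frac{h_n}{n}\mathbf 1\mathbf 1'-A\succeq0 . \tag{5}$$
In this section the degree equations and integrality are given for free. We say that a system of constraints in the edge variables *selects the tours* if the 2-factors that satisfy it are exactly the tours.

### 3.1 Constraints of small order

One might hope to replace (5) by many smaller constraints, which are cheaper for a solver. The next result rules this out. It extends the bound of Kaibel and Weltge [18], which is the case $m=1$, and uses their family of 2-factors.

**Theorem 4** *Let $N=\lfloor n/2\rfloor-1\ge2$ and $1\le m\le N$. If $K$ real semidefinite constraints, each of order at most $m$, select the tours, then*
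$$K\ge2^{N-1}\,(8eN/m)^{-m}.$$
*In particular, $K\ge2^{N/5-1}$ when $m\le N/10$.*

*Proof.* Take vertices $v_1,\dots,v_{N+1}$ and $w_1,\dots,w_{N+1}$, with edges $v_{N+1}v_1$ and $w_{N+1}w_1$. If $n$ is odd, subdivide one of these two edges. Given $b\in\{0,1\}^N$, add $v_iv_{i+1}$ and $w_iw_{i+1}$ when $b_i=0$, and add $v_iw_{i+1}$ and $w_iv_{i+1}$ when $b_i=1$. The resulting 2-factor $x(b)$ is affine in $b$. It is a tour exactly when $b$ has odd weight.

Consider one constraint, padded with zeros to order $m$, and write $F(x(b))=G_0+\sum_ib_iG_i$. Suppose that it rejects $b$, and choose $y$ with $y'F(x(b))y<0$. Changing any one bit of $b$ produces a tour, and so strictly increases this quantity. Therefore
$$y'G_iy>0\ \text{ if }b_i=0,\qquad y'G_iy<0\ \text{ if }b_i=1 .$$
So $b$ is determined by a sign pattern of $N$ quadratic forms in $m$ variables. By Warren's theorem, the constraint rejects at most $(8eN/m)^m$ vectors $b$. All $2^{N-1}$ vectors of even weight must be rejected, which proves the first bound.

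The function $(8eN/m)^m$ is increasing for $m\le N$, and $(80e)^{1/10}<2^{4/5}$. This gives the second bound. ∎

### 3.2 Constraints of small degree

A second-order cone constraint may have large dimension, so Theorem 4 need not apply to it. It is, however, equivalent to one linear and one quadratic inequality. We now treat all polynomial inequalities of fixed degree, convex or not. The proof adapts the generalized inner product method from multiparty communication [2, 23].

**Theorem 5** *Let $D\ge1$, $k=D+1$ and $N=\lfloor(n-5)/(20k^2)\rfloor\ge1$. If $K$ real polynomial inequalities $f(x)\ge0$ of degree at most $D$ select the tours, then*
$$K\ge\frac1{20}\exp\Big(\frac N{2\cdot8^k}\Big).$$

*Proof.* For $z=(z^1,\dots,z^k)$ with $z^i\in\{0,1\}^N$, let $\phi(z)=\sum_{j=1}^N\prod_{i=1}^kz^i_j$.

*Encoding by 2-factors.* Fix a cyclic permutation $\gamma$ of five elements. Barrington's theorem [3], applied to a conjunction of $k$ bits, gives a sequence of at most $4k^2$ permutations of these elements, each chosen according to one bit. Their product is $\gamma$ if all the bits are 1, and is the identity otherwise. Concatenating $N$ such sequences and padding with identities gives $4k^2N$ permutations whose product is $\gamma^{\phi(z)}$.

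Take $4k^2N+1$ layers of five vertices, and join consecutive layers according to these permutations. Join the last layer to the first by the identity, and subdivide one of these closing edges to reach $n$ vertices. The resulting 2-factor $x(z)$ is affine in $z$. It is a tour exactly when $\phi(z)\not\equiv0\pmod5$. With $\omega=e^{2\pi\sqrt{-1}/5}$, the indicator of this event is
$$T(z)=\frac45-\frac15\sum_{a=1}^4\omega^{a\phi(z)} .$$

*The box norm.* Choose $z^{i,0},z^{i,1}\in\{0,1\}^N$ independently and uniformly for each $i$. For $\epsilon\in\{0,1\}^k$, put $z^\epsilon=(z^{1,\epsilon_1},\dots,z^{k,\epsilon_k})$. The box norm is defined by
$$\|g\|_\square^{2^k}=\mathbf E\prod_\epsilon g(z^\epsilon),$$
where the factors with $|\epsilon|$ odd are conjugated. It is a norm, it satisfies $|\mathbf Eg|\le\|g\|_\square$, and for real functions it satisfies the Gowers-Cauchy-Schwarz inequality $|\mathbf E\prod_\epsilon g_\epsilon(z^\epsilon)|\le\prod_\epsilon\|g_\epsilon\|_\square$ (see [12]).

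We have $\sum_\epsilon(-1)^{|\epsilon|}\phi(z^\epsilon)=\sum_j\prod_i(z^{i,0}_j-z^{i,1}_j)$. The $N$ products on the right are independent. Each is nonzero with probability $2^{-k}$, and is then a uniform sign. So for $a=1,\dots,4$,
$$\|\omega^{a\phi}\|_\square^{2^k}=\Big(1-2^{-k}\big(1-\cos\tfrac{2\pi a}5\big)\Big)^N\le\exp(-N/2^{k+1}).$$
It follows that
$$\|T-\tfrac45\|_\square\le\eta:=\exp\Big(-\frac N{2\cdot4^k}\Big).$$

*One inequality rejects few points.* Let $f\ge0$ be one of the inequalities. Let $R$ be the indicator of the event $f(x(z))<0$, and put $\delta=\mathbf ER$. Every monomial of $f(x(z))$ has degree less than $k$, and so omits one of the blocks $z^i$. Consequently
$$\sum_\epsilon(-1)^{|\epsilon|}f(x(z^\epsilon))=0 .$$
It is therefore impossible that $f$ is negative at all even corners while all odd corners are tours. That is,
$$\mathbf E\prod_{|\epsilon|\text{ even}}R(z^\epsilon)\prod_{|\epsilon|\text{ odd}}T(z^\epsilon)=0 .$$
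Replace the $2^{k-1}$ factors $T$ by $4/5$, one at a time. Each replacement changes the expectation by at most $\eta$. Also
$$\mathbf E\prod_{|\epsilon|\text{ even}}R(z^\epsilon)\ge\|R\|_\square^{2^k}\ge\delta^{2^k}.$$
Hence $(4/5)^{2^{k-1}}\delta^{2^k}\le2^{k-1}\eta$, and so $\delta\le2\eta^{1/2^k}$.

The fraction of vectors $z$ that do not give tours is at least $1/5-\eta$. If $\eta\le1/10$, then $2K\eta^{1/2^k}\ge1/10$, which is the claim. If $\eta>1/10$, the claimed bound is less than 1, while $K\ge1$ because $x(0)$ is not a tour. ∎

Thus linear and second-order cone formulations of the TSP in the edge variables need $2^{\Omega(n)}$ constraints. So do semidefinite formulations with blocks of order at most $N/10$ in the notation of Theorem 4, whereas one block of order $n$ suffices.

## 4 Chvátal-Gomory cutting planes from linear certificates

Let $\mathcal K=\{x\in[0,1]^d:F(x)\succeq0\}$. If $a$ is integral and $a'x\ge\beta$ is valid for $\mathcal K$, then $a'x\ge\lceil\beta\rceil$ is a Chvátal-Gomory cut of rank at most 1. Çezik and Iyengar [6] showed that the subtour elimination inequalities arise in this way from (5). They asked which other families arise from a small constraint, especially families that cannot be separated efficiently. The span programs of Karchmer and Wigderson [19] provide a general source.

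Let $A_0$ and $A_{j,b}$, for $j=1,\dots,d$ and $b\in\{0,1\}$, be real matrices with $m$ columns, and let $t\in\mathbf R^m$. Call $y$ a *certificate* if $A_0y=0$ and $t'y=1$. Each certificate defines the inequality
$$\sum_{j:\,A_{j,1}y\ne0}x_j+\sum_{j:\,A_{j,0}y\ne0}(1-x_j)\ \ge\ 1 . \tag{6}$$

**Lemma 2** *Let $X$ be the set of 0-1 solutions of all the inequalities (6). Then $X$ has a formulation of order $m$ for which every inequality (6) has rank at most 1. For rational data, this formulation has polynomial encoding length.*

*Proof.* Put
$$S(x)=A_0'A_0+\sum_j\big(x_jA_{j,1}'A_{j,1}+(1-x_j)A_{j,0}'A_{j,0}\big),\qquad F(x)=W\,S(x)-tt' .$$
A binary $x$ violates (6) exactly when $y$ is in the kernel of $S(x)$, and then $y'F(x)y=-1$. So $x\in X$ exactly when $t$ is orthogonal to this kernel, that is, when $S(x)u=t$ has a solution $u$. In that case $F(x)\succeq0$ for all $W\ge t'u$, by the Cauchy-Schwarz inequality. Choose one $W>0$ that works for all $x\in X$. For rational data, Cramer's rule gives such a $W$ of polynomial length.

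For any certificate $y$ and any $x\in\mathcal K$, the inequality $y'F(x)y\ge0$ reads
$$\sum_j\big(\|A_{j,1}y\|^2x_j+\|A_{j,0}y\|^2(1-x_j)\big)\ge1/W .$$
So the left side of (6) is bounded below on $\mathcal K$ by a positive constant. It has integer coefficients, and rounding gives (6). ∎

For example, fix a rational system $Mu=b$. Take $y=(u,\lambda)$ with $A_0y=Mu-\lambda b$, $t'y=\lambda$, $A_{j,1}y=u_j$ and $A_{j,0}=0$. The inequalities (6) become
$$\sum_{j:\,u_j\ne0}x_j\ge1\qquad\text{for every solution }u\text{ of }Mu=b .$$
The point $\frac1{k+1}\mathbf 1$ violates one of them if and only if some solution has at most $k$ nonzero entries. Deciding this is NP-complete [10, Problem MP5]. Thus a single constraint of order $d+1$ generates, in one round, a family whose separation problem is NP-hard.

## 5 Conclusion

The semidefinite formulation of the TSP is one instance of a general phenomenon. On binary variables, semidefinite constraints of polynomial encoding length express exactly the conditions in PL/poly. For the TSP, the order of the known constraint is optimal up to a constant factor, and constraints of fixed degree are exponentially less efficient.

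These results concern exact descriptions of the integer solutions. We prove no bound on the integrality gaps of the constraints constructed here, and their continuous relaxations may be weak.

Two questions remain. We do not know whether real coefficients allow formulations of polynomial order for any family outside PL/poly. We also do not know what happens for variables with three values, the case between Theorems 2 and 3.
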